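# The $P_*(\kappa)$-weighted linear complementarity problem without sign constraints: number of solutions, uniqueness and Galois group

Claude

*Autonomous unpublished manuscript*

**Keywords:** $P_*(\kappa)$-weighted linear complementarity problem; Full-Newton step; Algebraic degree; Series–parallel reduction; Galois group

**Abstract.** A full-Newton step method for the weighted linear complementarity problem may leave the positive orthant and still meet its stopping criterion. This paper determines the points at which the residual of that criterion vanishes. For a $P_*(\kappa)$-matrix $M$, any real vector $q$ and any positive weight $\omega$, all complex solutions of $s=Mx+q$, $xs=\omega$ are real, and we give an exact formula for their number. For a strictly feasible problem, this number is one if and only if the linear constraints are built by series and parallel operations. With rational data, it is also the largest algebraic degree of the positive solution over all positive rational weights. For every irreducible $P_*(\kappa)$-matrix and every fixed positive weight, the monodromy group obtained by varying $q$ is the full symmetric group. This identifies the rational $P_*(\kappa)$-matrices whose positively weighted problems can always be solved by radicals.

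## 1. Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega\in\mathbb R^n_+$. The weighted linear complementarity problem (WLCP) of Potra [2,3] is the system

$$s=Mx+q,\qquad xs=\omega,\qquad x\ge0,\quad s\ge0, \tag{1}$$

where products of vectors are componentwise. Its case $\omega=0$ is the linear complementarity problem (LCP). We write $\mathcal F$ and $\mathcal F^0$ for the sets of nonnegative and positive solutions of $s=Mx+q$. In what follows $M$ is a $P_*(\kappa)$-matrix for some $\kappa\ge0$, which means that every pair $(u,z)$ with $z=Mu$ satisfies

$$(1+4\kappa)\sum_{u_iz_i>0}u_iz_i+\sum_{u_iz_i<0}u_iz_i\ge0. \tag{2}$$

These are exactly the sufficient matrices [5,6]. Their interior-point theory goes back to Kojima et al. [4], and recent work on the role of $\kappa$ includes [7,8].

Chi, Gan, Gao and Chen [1] proposed a full-Newton step method for (1) based on the function $t-\sqrt t$. With $\omega(t)=(1-t)\omega+tx^0s^0$, their step can be written as

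$$s^+=Mx^++q,\qquad \frac{x^+}{x}+\frac{s^+}{s}=\frac{2v}{2v-e},\qquad v=\sqrt{\frac{xs}{\omega(t)}}. \tag{3}$$

The parameter $t$ starts at 1 and is multiplied by $1-\theta$ after each step, until $\|xs-\omega\|\le\varepsilon$. In one of their experiments, with $\theta=0.99$, a component becomes negative and the method nevertheless converges.

If $(x,s)>0$, $v>e/2$ and $x_i^+<0$, then (3) forces $s_i^+>0$. Hence the next $v_i$ is imaginary, and the iteration, taken literally, continues in complex space. The stopping criterion measures only the residual of the *sign-free system*

$$s=Mx+q,\qquad xs=\omega,\qquad x,s\in\mathbb C^n. \tag{4}$$

We therefore ask: **which other solutions does (4) have, when are there none, and how are they related to the solution of (1)?** Section 5 shows that (3) can converge to one of them.

The closest earlier results concern problems that come from convex optimization. For weighted analytic centers, Varchenko [9] proved that the critical points are real, with one in each bounded region of a hyperplane arrangement; see also Orlik and Terao [10]. These regions are counted by the beta invariant of a matroid [11], which equals one exactly for series–parallel networks [12]. De Loera et al. [13] determined the degree of the central curve of a linear program, and Hoşten et al. [14] treated generic quadratic and semidefinite programs. Abrams and Kenyon [15] proved reality and studied the Galois action for electrical networks with prescribed edge energies. Jain and Vazirani [16] studied the rationality of Eisenberg–Gale equilibria.

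A general $P_*(\kappa)$-WLCP is not the optimality system of a convex program, and the matroid results above do not apply to it. Let $\nu(M)$ be the number of nonzero principal minors of $M$, including the empty one. We prove the following for $\omega>0$.

1. All solutions of (4) are real and simple. For every $q$, their number is a signed count of the principal submatrices $M_{II}$ with $q_I\in\operatorname{range}M_{II}$ (Theorem 1).
2. If $\mathcal F^0\ne\emptyset$, this number is one exactly when the constraints are series–parallel (Theorem 2). For rational data, it is the largest algebraic degree of the solution of (1) as $\omega$ varies (Theorem 3).
3. If $M$ is irreducible, then for every fixed $\omega$ the monodromy group in $q$ is the symmetric group $S_{\nu(M)}$ (Theorem 4). This gives an exact criterion for solvability by radicals (Corollary 3).

Corollary 2 extends the degree statement to weights with zero components. The reality statement adapts a known argument, cf. [15]. To our knowledge, the counting formula, the classification for sufficient matrices and the computation of the group are new.

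Section 2 counts the solutions, and Section 3 treats uniqueness. Section 4 determines the degree and the Galois group. Examples and conclusions follow in Sections 5 and 6.

We put $J=\{1,\dots,n\}$. The all-ones vector is $e$, and $e_i$ is the $i$th unit vector. Quotients, powers and minima of vectors are componentwise. Index sets used as subscripts select subvectors and submatrices. A matrix is irreducible if the directed graph of its nonzero entries is strongly connected; this includes all matrices of order one.

## 2. The sign-free system for $P_*(\kappa)$-WLCP

### 2.1. $P_*(\kappa)$-flats

We use the following known facts; see [4, Chapters 3 and 4] and [5,6].

**Lemma 1.** *Let $M$ be a $P_*(\kappa)$-matrix.*

*(i) Its principal submatrices, and the matrices $\Sigma M\Sigma$ with $\Sigma=\operatorname{diag}(\pm1)$, are $P_*(\kappa)$-matrices. Its principal minors are nonnegative, so $M+\operatorname{diag}(d)$ is a $P$-matrix for every $d>0$.*

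*(ii) If $\mathcal F\neq\emptyset$, the solution set of the LCP is a nonempty convex polyhedron.*

*(iii) If $\mathcal F^0\ne\emptyset$, the sets $\{(x,s)\in\mathcal F:x^Ts\le c\}$ are bounded. Moreover, (1) has a solution for every $\omega\ge0$, and it is unique if $\omega>0$.*

It is convenient to treat $x$ and $s$ symmetrically. A *$P_*(\kappa)$-flat* is an $n$-dimensional affine subspace $L\subset\mathbb R^n\times\mathbb R^n$ whose directions $(u,z)$ satisfy (2). An *exchange* swaps the coordinates $x_i$ and $s_i$ for one index $i$. It changes neither $xs$ nor (2).

The next lemma records standard observations; compare [18] and [7, Theorem 1.4].

**Lemma 2.** *Let $V\subset\mathbb R^n\times\mathbb R^n$ be a subspace on which (2) holds.*

*(i) If $(u,z)\in V$ and $uz\le0$, then $uz=0$. Also $\dim V\le n$, and in the case of equality $V$ becomes the graph of a $P_*(\kappa)$-matrix after exchanges.*

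*(ii) If $(u,z),(u',z')\in V$ and $u'z'=0$, then $uz'+u'z$ is zero or has components of both signs.*

**Proof.** The first assertion follows from (2). It shows that $(u,z)\mapsto u+z$ is injective on $V$. If $\dim V=n$, expand the nonzero determinant of this map by linearity in each row. A nonzero term selects one of $u_i,z_i$ for each $i$, and the selected forms are coordinates on $V$.

For (ii), apply (2) to $(u,z)+\lambda(u',z')$, whose product vector is $uz+\lambda(uz'+u'z)$, and let $\lambda\to\pm\infty$. □

Thus statements about $s=Mx+q$ that are invariant under exchanges hold for all $P_*(\kappa)$-flats.

### 2.2. The number of solutions

Let $L$ be the flat $s=Mx+q$. Call $\sigma\in\{\pm1\}^n$ *feasible* if some $(x,s)\in L$ has $\sigma x>0$ and $\sigma s>0$. Denote the number of feasible sign vectors by $N(L)$ or $N(M,q)$, with $N=1$ when $n=0$. For a sign vector $\sigma$ and a set $I\subseteq J$, define

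$$\mathcal S_\sigma=\{(x,s)\in L: xs=0,\ \sigma x\ge0,\ \sigma s\ge0\},\qquad L_I=\{(x,s)\in L:s_I=0,\ x_{J\setminus I}=0\}.$$

The following fact is known, cf. [19], and we include its short proof.

**Lemma 3.** *The set $\mathcal S_\sigma$ is nonempty and bounded if and only if $\sigma$ is feasible.*

**Proof.** By Lemma 1(i) we may take $\sigma=e$. The "if" part follows from Lemma 1(ii) and (iii).

Conversely, let $\mathcal S_e$ be bounded and contain $(x^*,s^*)$. Choose an open ball containing the $x$-part of $\mathcal S_e$, and put

$$\Phi_{\epsilon,\delta}(x)=\min\{x,\ Mx+q+\epsilon(x-x^*)-\delta e\}.$$

The Brouwer degree of this map on the ball, at the value zero, is constant for small $\epsilon,\delta\ge0$. For $\epsilon>0$, the map $\Phi_{\epsilon,0}$ vanishes at $x^*$ and is injective, since $M+\operatorname{diag}(\epsilon e)$ is a $P$-matrix. The degree is therefore $\pm1$. Hence $\Phi_{0,\delta}$ has a zero for some $\delta>0$. This zero satisfies $x\ge0$ and $Mx+q>0$, and a small perturbation lies in $\mathcal F^0$. □

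**Theorem 1.** *Let $M$ be a $P_*(\kappa)$-matrix, $q\in\mathbb R^n$ and $\omega>0$. Every solution of (4) is real and has a nonsingular Jacobian. There is exactly one solution for each feasible sign vector, and the number of solutions is*

$$N(M,q)=\sum_{I:\,L_I\ne\emptyset}(-1)^{\dim L_I}=\sum_{I:\ q_I\in\operatorname{range}M_{II}}(-1)^{|I|-\operatorname{rank}M_{II}}, \tag{5}$$

*where $I=\emptyset$ contributes 1. Moreover, $N(M,q)\le\nu(M)$, with equality for $q$ outside finitely many proper subspaces.*

**Proof.** Taking imaginary parts in $Mx+q=\omega/x$ gives

$$\big(M+\operatorname{diag}(\omega/|x|^2)\big)\operatorname{Im}x=0.$$

By Lemma 1(i), $x$ is real. The Jacobian of $x\mapsto x(Mx+q)$ at a solution is $\operatorname{diag}(x)(M+\operatorname{diag}(\omega/x^2))$, which is nonsingular. The sign vector of a solution is feasible. Conversely, Lemma 1(iii) applied to $(\Sigma M\Sigma,\Sigma q)$, with $\Sigma=\operatorname{diag}(\sigma)$, gives exactly one solution for each feasible $\sigma$.

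To prove (5), we use the identity of indicator functions

$$\sum_\sigma \mathbf 1_{\mathcal S_\sigma}=\sum_{I\subseteq J}\mathbf 1_{L_I}. \tag{6}$$

At a point of $L$ with $xs=0$, both sides equal $2^m$, where $m$ counts the indices with $x_i=s_i=0$. Elsewhere both vanish.

Apply to (6) the Euler characteristic with compact supports, which is linear on indicator functions of polyhedra. Its value is $(-1)^m$ on an affine space of dimension $m$, and 1 on a nonempty polytope. It is 0 on an unbounded polyhedron containing no line, since such a set is projectively equivalent to a polytope with one face removed. Each $\mathcal S_\sigma$ is empty or is a polyhedron containing no line. By Lemma 3, the left side of (6) gives $N(M,q)$. This is the first equality in (5). The second holds because $L_I$ is parametrized by the solutions of $M_{II}x_I=-q_I$.

Outside finitely many proper subspaces of vectors $q$, only nonsingular $M_{II}$ contribute, and the sum is $\nu(M)$. A feasible sign vector stays feasible under small changes of $q$, which gives the inequality for all $q$. □

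## 3. Analysis of uniqueness

We now determine when the sign constraints in (1) are redundant. Call a flat *series–parallel* if it is obtained from the flat with no indices by the following operations.

- **(O1)** Add an index $i$ with $x_i=c$ and $s_i$ free, where $c>0$.
- **(O2)** Replace a pair $(x_j',s_j')$ by two pairs $(x_j,s_j)$ and $(x_i,s_i)$ subject to
$$x_j=x_j',\qquad x_i=ax_j',\qquad s_j+bs_i=s_j',\qquad\text{where } a,b>0.$$
- **(O3)** Perform an exchange.

If $x$ denotes currents and $s$ voltage drops, (O2) is a series connection up to scaling. Combined with exchanges, it also gives a parallel connection.

We need three lemmas. The first is an analogue of deletion and contraction for matroids.

**Lemma 4.** *Suppose that neither $x_i$ nor $s_i$ is constant on a $P_*(\kappa)$-flat $L$. Let $L^x$ and $L^s$ be obtained by imposing $x_i=0$ and $s_i=0$, respectively, and deleting the $i$th pair. Then both are $P_*(\kappa)$-flats, and*

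$$N(L)=N(L^x)+N(L^s).$$

**Proof.** The section $L\cap\{x_i=0\}$ has dimension $n-1$. Deleting the $i$th pair is injective on it unless $(0,e_i)$ is a direction of $L$. By Lemma 2(ii), that would make $x_i$ constant. Thus $L^x$ has dimension $n-1$, and it inherits (2). The same holds for $L^s$. Now split the first sum in (5) according to whether $i\in I$. □

Call $A\subseteq J$ *closed* for $(M,q)$ if $q_A=0$ and $M_{A,J\setminus A}=0$. A union of closed sets is closed. If $A$ is the largest closed set and $B=J\setminus A$, then $(M_{BB},q_B)$ has no nonempty closed set, because such a set could be added to $A$.

**Lemma 5.** *If $(M,q)$ has no nonempty closed set, then $x(Mx+q)>0$ for some real $x$.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. The support $K$ of $q$ is nonempty, since $J$ is not closed. Put $D=J\setminus K$. Choose $y_K$ with $y_Kq_K>0$ such that $q'=M_{DK}y_K$ is nonzero in every position where $M_{DK}$ has a nonzero row.

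A closed set for $(M_{DD},q')$ is then closed for $(M,q)$, so it is empty. By induction, some $y_D$ satisfies $y_D(M_{DD}y_D+q')>0$. The vector $x=\epsilon y$ has the required property for small $\epsilon>0$. □

**Lemma 6.** *Let $L$ be a $P_*(\kappa)$-flat with $n\ge1$ and $N(L)=1$. Then some coordinate is constant on $L$, or two coordinates with different indices are proportional on $L$.*

**Proof.** We use induction on $n$. Suppose that no coordinate is constant, and fix an index $i$. By Lemma 4, after a possible exchange, $N(L^x)=0$. This is impossible for $n=1$.

After exchanges at the other indices, $L^x$ is a graph over $x_{J\setminus\{i\}}$. Then $x$ is a coordinate system on $L$, so $L$ has the form $s=Mx+q$. The data of $L^x$ are obtained by deleting index $i$. By Lemma 5, their largest closed set $A$ is nonempty. Thus on $L$ we have

$$s_A=M_{AA}x_A+M_{Ai}x_i. \tag{7}$$

Put $B=J\setminus(A\cup\{i\})$. Lemma 5 also gives $y_B$ with $y_B(M_{BB}y_B+q_B)>0$. Fix a point $(\bar x,\bar s)\in L$ with $\bar x\bar s>0$.

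First, $(q_i,M_{iB})\ne0$. Otherwise $C=A\cup\{i\}$ would be closed for $(M,q)$. For small $\epsilon>0$, the points with $x_B=y_B$ and $x_C=\pm\epsilon\bar x_C$ would then give two feasible sign vectors. We may therefore perturb $y_B$ so that $\gamma=q_i+M_{iB}y_B\ne0$.

Next we show that $N(M_{AA},M_{Ai})=1$. By (7), the vector $\bar x_A/\bar x_i$ shows that this number is at least one. Conversely, suppose that $y_A(M_{AA}y_A+M_{Ai})>0$. For small $\epsilon>0$, the point of $L$ defined by

$$x_A=\epsilon\gamma y_A,\qquad x_i=\epsilon\gamma,\qquad x_B=y_B$$

satisfies $xs>0$. Different sign vectors of $y_A$ give different sign vectors of $x$. Hence $N(M_{AA},M_{Ai})\le N(L)=1$.

By induction, the flat with data $(M_{AA},M_{Ai})$ has a constant coordinate or two proportional coordinates with different indices. By (7), it contains $(x_A,s_A)/x_i$ for every $(x,s)\in L$ with $x_i\neq0$, and these points are dense in $L$. In the first case, a coordinate with index in $A$ is proportional to $x_i$ on $L$. In the second case, the same two coordinates are proportional on $L$. □

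**Theorem 2.** *Let $L$ be a $P_*(\kappa)$-flat containing a positive point. Then $N(L)=1$ if and only if $L$ is series–parallel. Thus, for $\mathcal F^0\neq\emptyset$ and $\omega>0$, systems (1) and (4) have the same solutions exactly when the flat $s=Mx+q$ is series–parallel.*

**Proof.** For positive weights, each operation preserves the number of sign-free solutions. This is clear for (O1) and (O3). Under (O2) we have

$$x_j's_j'=x_js_j+\frac ba\,x_is_i. \tag{8}$$

Solutions with weight $\omega$ therefore correspond bijectively to solutions on the smaller flat with $\omega_j'=\omega_j+(b/a)\omega_i$ and the other weights unchanged. The inverse correspondence sets $s_j=\omega_j/x_j'$ and $s_i=\omega_i/(ax_j')$. Hence a series–parallel flat has $N=1$.

Conversely, let $N(L)=1$ and $n\ge1$, and let $V$ be the direction space of $L$. By induction, it suffices to obtain $L$, up to exchanges, by one operation from a smaller $P_*(\kappa)$-flat containing a positive point. Lemma 6 leaves two cases.

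*Case 1: $x_i=c$ on $L$.* Here $c>0$. Since $\dim V=n$, some nonzero $(u,z)\in V$ satisfies $u_k+z_k=0$ for all $k\ne i$. As $u_i=0$, Lemma 2(i) gives $u_k=z_k=0$ for $k\ne i$. Hence $(0,e_i)\in V$. Deleting the $i$th pair gives the required flat, and $L$ arises from it by (O1).

*Case 2: no coordinate is constant, and $x_i=ax_j$ on $L$ with $i\ne j$.* Here $a>0$. Some nonzero $(u,z)\in V$ satisfies $u_j=0$ and $u_k+z_k=0$ for all $k\ne i,j$. By Lemma 2(i), it has the form $(0,\alpha e_i+\beta e_j)$. The space $V$ also contains a vector with $u_j=1$ and $u_i=a$. Lemma 2(ii) gives $\alpha\beta<0$, so $(0,e_i-be_j)\in V$ for some $b>0$.

Map $L$ to a flat $L'$ by deleting the $i$th pair and replacing $s_j$ with $s_j+bs_i$. The kernel of this map on $V$ is spanned by $(0,e_i-be_j)$, so $\dim L'=n-1$. Every direction of $L'$ has a preimage with $z_i=0$, and hence satisfies (2). Also $L'$ contains a positive point. The flat obtained from $L'$ by (O2) contains $L$ and has dimension $n$, so it equals $L$. □

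The proof gives a recognition procedure: apply the two reductions, giving priority to Case 1, and check whether all indices disappear. Once the reductions are known, (8) gives the solution for any positive weight in $O(n)$ arithmetic operations.

**Corollary 1.** *Let $\mathcal F^0\ne\emptyset$ and $\omega>0$. If (4) has only one solution, then $\operatorname{diag}(d)M$ is skew-symmetric for some $d>0$. In particular, if $M$ has a nonzero diagonal entry, then (4) has a solution with negative components.*

**Proof.** Every series–parallel flat admits $d>0$ with $\sum_k d_ku_kz_k=0$ on its direction space. Indeed, we may take $d_i=1$ in (O1) and $d_i=(b/a)d_j$ in (O2). □

## 4. Algebraic complexity

For rational data, the additional solutions of (4) govern the arithmetic of the desired one. The *degree* of an algebraic point is the degree over $\mathbb Q$ of the field generated by its coordinates.

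We use Hilbert's irreducibility theorem in the following form [20, Chapter 3]. If $g\in\mathbb Q(p_1,\dots,p_n)[T]$ is separable, then the rational points $p$ at which $g(p,T)$ is defined, is separable and has the same Galois group on its roots are dense in $\mathbb R^n$.

### 4.1. The degree of the solution

**Theorem 3.** *Let $M$ be a rational $P_*(\kappa)$-matrix, let $q$ be rational, and suppose that $\mathcal F^0\ne\emptyset$. For every rational $\omega>0$, the solution of (1) generates a totally real field of degree at most $N(M,q)$. Equality holds for a set of rational weights that is dense in the positive orthant.*

*In particular, the solution is rational for all rational $\omega>0$ if and only if the flat $s=Mx+q$ is series–parallel.*

**Proof.** System (4) has rational coefficients and finitely many solutions. These are therefore algebraic, and each conjugate of a solution is a solution. The first assertion follows from Theorem 1.

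Let $F(x)=x(Mx+q)$. The positive orthant is Zariski dense in $\mathbb C^n$, so a general complex fiber of $F$ has $N=N(M,q)\ge1$ points. Thus $\mathbb Q(x)$ has degree $N$ over $\mathbb Q(F(x))$. Choose a rational linear form $\ell(x)$ as a primitive element, and let $g(F,T)$ be its minimal polynomial. For a dense set of rational weights, $g(\omega,T)$ is irreducible of degree $N$, and the value of $\ell$ at the solution of (1) is one of its roots. The last assertion now follows from Theorem 2. □

We next allow zero weights. Fix a partition $J=J_0\cup J_+$ with $J_+\ne\emptyset$, and let $\pi$ be the projection onto the pairs indexed by $J_+$. For $I\subseteq J_0$, put

$$\Gamma_I=\{\pi(x,s):(x,s)\in\mathcal F,\ s_I=0,\ x_{J_0\setminus I}=0,\ \pi(x,s)>0\}.$$

The directions of the affine hull $\Lambda_I$ of $\Gamma_I$ satisfy (2), because the omitted products vanish. Hence $\dim\Lambda_I\le|J_+|$. Call $I$ *essential* if equality holds. For rational data, $\Lambda_I$ is then a rational $P_*(\kappa)$-flat containing a positive point.

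**Corollary 2.** *Under the assumptions of Theorem 3, let $N_+$ be the maximum of $N(\Lambda_I)$ over essential $I$. For every rational $\omega\geq0$ with support $J_+$, problem (1) has a solution of degree at most $N_+$. For some such weight, it has no solution of smaller degree.*

*In particular, all these weights admit rational solutions if and only if every essential $\Lambda_I$ is series–parallel.*

**Proof.** Let $W_I$ be the image of $\Gamma_I$ under $(x,s)\mapsto xs$. By Lemma 1(iii), the sets $W_I$ cover the open positive orthant of $\mathbb R^{J_+}$ and are closed in it. Those with $I$ not essential have measure zero, so the essential ones already cover it.

Given a rational weight, Theorem 3 thus yields a solution whose projection generates a real field $E$ of degree at most $N_+$. The remaining coordinates satisfy a feasible system of linear equations and inequalities over $E$, so they can be chosen in $E$.

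If $I$ is essential, then $W_I$ has interior points by the inverse function theorem. It therefore contains a rational weight for which the projected solution has degree $N(\Lambda_I)$. Finally, all solutions of (1) have the same projection. Indeed, two solutions satisfy $(x-x')(s-s')\le0$, so this vector vanishes by Lemma 2(i). Its component with index $i\in J_+$ is $-\omega_i(x_i-x_i')^2/(x_ix_i')$. □

### 4.2. The Galois group

We now fix $\omega>0$ and let $q$ vary. The solutions of (4) form the fiber over $q$ of the map

$$G:(\mathbb C\setminus\{0\})^n\to\mathbb C^n,\qquad G(x)=\frac{\omega}{x}-Mx.$$

By Theorem 1, $G$ is a covering with $\nu(M)$ sheets over a nonempty Zariski open set $U$. Loops in $U$ permute the sheets and generate the *monodromy group*. This group is transitive, since $G^{-1}(U)$ is connected. It equals the Galois group of the normal closure of $\mathbb C(x)$ over $\mathbb C(G(x))$ [17].

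We follow the strategy of Harris [17], proving double transitivity and then finding a transposition. Both steps use the positivity of $\omega$.

**Lemma 7.** *If $M$ is irreducible and $n\ge2$, the monodromy group is doubly transitive.*

**Proof.** It suffices to prove that

$$Y=\{(x,x'):x\ne x',\ G(x)=G(x')\in U\}$$

is irreducible. As a covering of $U$, it has pure dimension $n$. On $Y$, put $u=x-x'$ and $z=Mu$. Then

$$z=-\frac{\omega u}{xx'}. \tag{9}$$

Consider the points for which $Z=\{i:u_i=0\}$ is a given nonempty set. We have $Z\neq J$, and (9) gives $M_{Z,J\setminus Z}u_{J\setminus Z}=0$. This submatrix is nonzero by irreducibility, so $u$ lies in a space of dimension at most $n-|Z|-1$. Given $u$, equation (9) leaves finitely many choices of $(x_i,x_i')$ for $i\notin Z$, and one parameter for each $i\in Z$. These points thus form a set of dimension at most $n-1$. Hence the part $Y_0$ of $Y$ on which all $u_i\ne0$ is dense.

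On $Y_0$, put $r=z(x+x')$ and $p_i=u_i(Mu)_i$. By (9),

$$r_i^2=p_i(p_i-4\omega_i),\qquad i\in J. \tag{10}$$

The formulas $x=(r/z+u)/2$ and $x'=(r/z-u)/2$ identify $Y_0$ with an open subset of the variety (10) in the variables $(u,r)$.

The forms $u_i$ and $(Mu)_i$ are linearly independent, since $M$ is irreducible and $n\ge2$. Therefore $p_i-4\omega_i$ is an irreducible polynomial, and it divides no $p_j$. Suppose that it is proportional to $p_j-4\omega_j$ for some $j\ne i$. Then $p_i/\omega_i=p_j/\omega_j$, which forces

$$(Mu)_i=M_{ij}u_j,\qquad (Mu)_j=M_{ji}u_i,\qquad M_{ij}/\omega_i=M_{ji}/\omega_j\ne0.$$

The principal minor on $\{i,j\}$ would then be negative, contrary to Lemma 1(i).

Consequently, no nonempty product of distinct right sides of (10) is a square in $\mathbb C(u)$. Their square roots generate a field of degree $2^n$ over $\mathbb C(u)$. The coordinate ring of (10) is free of rank $2^n$ over $\mathbb C[u]$ and embeds in this field. Thus (10) is irreducible, and so is $Y$. □

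Next we show that solutions do not escape to infinity at a general critical value. Put $f(d)=\det(M+\operatorname{diag}(d))$. The critical set of $G$ is

$$R=\{x:f(\omega/x^2)=0\}.$$

By Lemma 1(i), it has no real points.

**Lemma 8.** *There is a finite union $H$ of hyperplanes such that $G$ is proper over $\mathbb C^n\setminus H$ and no irreducible component of $R$ is mapped into $H$.*

**Proof.** Suppose that $x^k$ leaves every compact subset of the domain while $G(x^k)\to q$. Put $s^k=\omega/x^k$. Along a subsequence, $|x_i^k|\to\infty$ on a set $A$, $|s_i^k|\to\infty$ on a disjoint set $B$, and all other coordinates are bounded. Take a limit of $(x^k,s^k)/\|(x^k,s^k)\|$ and then its real or imaginary part. This gives a real $u\ne0$ supported in $A$, with $Mu$ supported in $B$.

The linear forms $(Mx)_i$, $i\in A$, and $x_i$, $i\in B$, are dependent. Otherwise some real $x$ would satisfy $(Mx)_A=-u_A$ and $x_B=-(Mu)_B$. Then $u(Mx)+x(Mu)=-u^2-(Mu)^2$, contrary to Lemma 2(ii).

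Hence there is a real $y\ne0$ supported in $A$, with $M^Ty$ supported in $B$. Since $s_A^k\to0$ and $x_B^k\to0$,

$$y^Tq=\lim_k\big(y^Ts^k-(M^Ty)^Tx^k\big)=0.$$

Choose one such $y$ for each pair $(A,B)$ that occurs, and let $H$ be the union of the hyperplanes $y^Tq=0$. Then $G$ is proper over the complement of $H$.

In the coordinates $(s_A,x_{J\setminus A})$ on the domain, $y^TG(x)=0$ is a nontrivial real linear equation. Its solution set is empty or is an irreducible hypersurface with real points. A component of $R$ contained in it would equal it, which is impossible because $R$ has no real points. □

**Lemma 9.** *If $M$ is irreducible and $n\ge2$, the monodromy group contains a transposition.*

**Proof.** We first recall why $f$ is irreducible. It has degree one in each variable, so a factorization would split the variables into two nonempty classes. With $Q=(M+\operatorname{diag}(d))^{-1}$, indices $i,j$ in different classes would satisfy

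$$0=\partial_i\partial_j\log f=-Q_{ij}Q_{ji}.$$

However, no entry of $Q$ vanishes identically. In the Neumann expansion of $Q_{ij}$ in the variables $1/d_k$, a shortest path from $i$ to $j$ contributes a monomial produced by no other walk.

Since $f$ is irreducible and involves all $n\ge2$ variables, $R$ is nonempty. The map $x\mapsto d=\omega/x^2$ is a finite unramified covering of $(\mathbb C\setminus\{0\})^n$, so each component of $R$ has dense image in $\{f=0\}$. On each component, therefore, no $x_i$ is constant and no $\partial_if$ vanishes identically.

Over the complement of $H$, the fibers of $G$ are compact affine varieties and hence finite. By Lemma 8, each component of $R$ thus has dense image in a hypersurface not contained in $H$.

Let $\mathcal E$ be the set of all components of solutions of the systems $x_C(M_{CC}x_C)=\omega_C$ with $\emptyset\ne C\subseteq J$. It is finite by Theorem 1. Outside a subset of dimension at most $n-2$, every $x\in R$ has the following properties:

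- $\partial_if(\omega/x^2)\ne0$ and $x_i\notin\mathcal E$ for all $i$;
- $R$ is smooth at $x$, and the restriction of $G$ to $R$ is an immersion there.

Let $\Delta$ be the closure of the image of one component of $R$. Choose a smooth point $q^*\in\Delta\setminus H$ in that image, lying neither in the image of the exceptional subset nor on another component of the closure of $G(R)$.

Let $x$ be a critical point above $q^*$, and put $d=\omega/x^2$. The diagonal entries of the adjugate of $M+\operatorname{diag}(d)$ are the nonzero numbers $\partial_if(d)$. Hence $M+\operatorname{diag}(d)$ has rank $n-1$, and its left null vector $y$ has no zero component. The range of $G'(x)=-(M+\operatorname{diag}(d))$ is the tangent space of $\Delta$ at $q^*$. Thus $y$ is determined by $q^*$ up to a scalar, and

$$\omega/x^2=-(M^Ty)/y$$

is the same for all critical points above $q^*$.

A second critical point $x'$ would therefore equal $-x$ on a nonempty set $C$ and equal $x$ elsewhere. The rows of $G(x)=G(x')$ indexed by $C$ would give $M_{CC}x_C=\omega_C/x_C$, contrary to $x_i\notin\mathcal E$. Hence $x$ is the only critical point above $q^*$.

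At $x$, the determinant of $G'$ vanishes to first order and the kernel of $G'$ is transverse to $R$. So $G$ has the local form $(\xi_1,\dots,\xi_n)\mapsto(\xi_1,\dots,\xi_{n-1},\xi_n^2)$. Since $G$ is proper near $q^*$, a small loop around $\Delta$ swaps two sheets and fixes all others. □

**Theorem 4.** *Let $M$ be an irreducible $P_*(\kappa)$-matrix and let $\omega>0$. The monodromy group of (4) with respect to $q$ is $S_{\nu(M)}$.*

*If $M$ and $\omega$ are rational, then the Galois group over $\mathbb Q$ of the solutions of (4) is $S_{\nu(M)}$ for a set of rational vectors $q$ that is dense in $\{q:\mathcal F^0\neq\emptyset\}$.*

**Proof.** For $n=1$ we have $\nu(M)\le2$, and transitivity suffices. For $n\ge2$, Lemmas 7 and 9 show that the group contains every transposition.

For rational data, the Galois group over $\mathbb Q(q)$ contains the group over $\mathbb C(q)$, so it is also $S_{\nu(M)}$. Apply Hilbert's theorem to the minimal polynomial of a primitive linear form, as in Theorem 3, within the nonempty open set $\{q:\mathcal F^0\ne\emptyset\}$. □

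No genericity is required of $M$ or $\omega$. In particular, the theorem applies to $\omega=\mu e$ with $\mu>0$, that is, to points of the usual central path.

**Corollary 3.** *Let $M$ be a rational $P_*(\kappa)$-matrix and let $\omega>0$ be rational. The solution of (1) is expressible by radicals for every rational $q$ with $\mathcal F^0\ne\emptyset$ if and only if every irreducible diagonal block $M_{CC}$ in the block triangular form of $M$ has $\nu(M_{CC})\le4$. This fails whenever a block has order at least five.*

**Proof.** Order the indices so that $M$ is block lower triangular. Suppose that all blocks have $\nu\le4$. By Theorem 1, each block of the solution has degree at most four over the real field generated by the earlier blocks. Hence the solution is expressible by radicals.

Now suppose that $\nu(M_{CC})\ge5$. Theorem 4 gives a rational $q_C'$ for which the problem with data $(M_{CC},q_C',\omega_C)$ is strictly feasible and has a nonsolvable Galois group. Let $P$ be the set of earlier indices. Put

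$$q_P=\omega_P-M_{PP}e,\qquad q_C=q_C'-M_{CP}e,$$

and take the later components of $q$ rational and large enough that $\mathcal F^0\ne\emptyset$. By uniqueness, the solution has $x_P=e$, and $x_C$ is not expressible by radicals.

It remains to show that $\nu(M_{CC})\ge|C|$. In a sufficient matrix with $M_{ii}=0$, the entries $M_{ij}$ and $M_{ji}$ are both zero or both nonzero [7, Lemma 2.6]. Take a rooted spanning tree of the underlying undirected graph of $M_{CC}$. Each vertex $i$ with parent $j$ gives a nonzero principal minor on $\{i\}$ or on $\{i,j\}$. Together with the empty set, these are $|C|$ distinct sets. □

## 5. Examples

**Problem 1.** The matrix in the experiment of [1] mentioned in Section 1 has negative diagonal entries, so it is not itself sufficient. We show that, even for a $P$-matrix, iteration (3) with the principal square root can converge to a point that does not solve (1). For $\eta>0$, let

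$$M=\begin{pmatrix}1&0\\2/\eta&\eta\end{pmatrix},\qquad q=\begin{pmatrix}0\\-1-2/\eta\end{pmatrix},\qquad \omega=e,\qquad x^0=\begin{pmatrix}1+\eta\\4\end{pmatrix}.$$

Then $s^0=(1+\eta,1+4\eta)^T$ and $x^0s^0>\omega$, as required in [1]. The step with $t=1$ does not move.

Put $\xi=(x_1-1)/\eta$, so that $s_2=2\xi-1+\eta x_2$. The first component of (3) gives $\xi^+=t+O(\eta)$, and the update of $(\xi,x_2)$ extends analytically to $\eta=0$.

Consider first the limiting case $\eta=0$, $\theta=1$. The first nontrivial step sends $(x_2,s_2)=(4,1)$ to $(28/3,-1)$. From then on $s_2=-1$, and $\zeta=1/v_2$ obeys

$$1-\zeta_+^2=(1-\zeta)^2,\qquad \operatorname{Re}\zeta_+\ge0.$$

Initially $\zeta^2=-3/28$. Hence $|1-\zeta|^2=31/28$ and $|\zeta_+|^2\ge2|\zeta|>0.65$, which gives

$$|1-\zeta_+|=\frac{|1-\zeta|^2}{|1+\zeta_+|}<\frac{31}{28\sqrt{1.65}}<1.$$

Since $|1-\zeta_+|\le|1-\zeta|^2$ at every later step, $\zeta\to1$ and $(\xi,x_2)\to(0,-1)$.

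Any finite part of this orbit depends continuously on the real parameters $\eta$ and $\theta$. Indeed, the branch cut is met only once, and the perturbed iterate is still real at that step. At $(0,-1)$, with $t=\eta=0$, the derivative of the update in $(\xi,x_2)$ vanishes. Thus, for all sufficiently small positive $\eta$ and $1-\theta$, the orbit enters a ball that all later updates map into itself with contraction factor at most $1/2$. It converges to the fixed point for $t=0$, which solves (4) and has $x_2<0$ and $s_2<0$.

The stopping criterion is therefore met for every $\varepsilon>0$. This example concerns large $\theta$, not the small values covered by the analysis in [1].

**Problem 2.** Let $M=ee^T$, and suppose that $q$ has $m$ distinct components. A nonempty set $I$ contributes to (5) exactly when $q_I$ is constant, and it then contributes $(-1)^{|I|-1}$. Hence $N(M,q)=m+1$. This agrees with direct elimination, since $\tau=e^Tx$ satisfies $\tau=\sum_i\omega_i/(\tau+q_i)$, which has $m+1$ real roots for $\omega>0$.

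**Problem 3.** The tridiagonal matrix of Harker's problem [1, Problem 4] is irreducible and positive definite. For every $q$ and every $\omega>0$, system (4) has exactly $2^n$ solutions. For $\omega=e$ and a dense set of rational $q$, their Galois group is $S_{2^n}$. For these $q$, the solution of (1) has no expression by radicals once $n\ge3$.

## 6. Conclusions

For a $P_*(\kappa)$-WLCP with positive weight, formula (5) counts the points at which the residual $xs-\omega$ vanishes. For a strictly feasible problem, a zero residual identifies the desired solution exactly in the series–parallel case. A method that may leave the orthant should therefore check signs when it stops.

For strictly feasible problems with rational data, the same count is the largest algebraic degree of the solution over positive rational weights. For irreducible matrices, the monodromy group in $q$ is the full symmetric group. We have not determined the group obtained by fixing a special vector $q$ and varying $\omega$. It can be smaller, as the symmetry $x\mapsto-x$ at $q=0$ shows.
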